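# An exact LMI hierarchy for offset-free setpoint tracking with piecewise affine or smooth neural network controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize offset-free tracking of whole sets of references by linear matrix inequalities (LMIs). The loop consists of a discrete-time linear plant with a unique steady state for each reference, an integrator, and a feed-forward neural network whose activation function is piecewise affine or has a bounded Lipschitz derivative. Let the references range over a finite union of polytopes, and let $K$ be a compact set of initial errors and references that contains a tube around the steady states. We construct a sequence of LMIs that eventually certifies all of $K$ if and only if every setpoint is locally exponentially stable and every trajectory from $K$ converges. For piecewise affine activations such as ReLU, we also characterize uniform global exponential tracking of all references. The key step shows that pointwise convergence forces uniform exponential convergence, even where the steady state crosses kinks of the network. We give an explicit size bound, which is exponential in the dimension. For a convex polytope of references, a reference governor extends the guarantee to any compact subset of the union of the true regions of attraction.

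## 1 Introduction

Neural networks (NNs) can imitate expensive controllers or be trained directly from data, but training gives no closed-loop guarantee. In setpoint tracking, a guarantee has to cover a continuum of equilibria, one for each reference. Building on Yin et al. (2022), Pauli et al. (2021a) treated this problem for a linear plant with an integrator and an NN controller. They gave sufficient LMI conditions for global stability (their Theorem 1), for local stability at one reference (Theorem 2), and for local stability over a range of references (Theorem 3). These conditions use one quadratic Lyapunov function and the slope bounds of the neurons, and they estimate the region of attraction (RoA) by an ellipsoid.

Later work has reduced the conservatism. For a fixed equilibrium, there are dynamic multipliers (Pauli et al., 2021b; Noori et al., 2026), sum-of-squares programs (Korda, 2022; Detailleur et al., 2025), and mixed-integer programs (Schwan et al., 2023). Incremental conditions cover many equilibria at once (D'Amico et al., 2022; Ravasio et al., 2025; Gokhale et al., 2026; Wang et al., 2026), but for tracking they are only sufficient. The converse results known to us concern a single equilibrium. Giesl and Hafstein (2014) prove completeness of a linear program for smooth maps, and Geiselhart et al. (2014) construct Lyapunov functions from a finite-step decrease. Korda (2022) obtains polynomial Lyapunov functions for NN loops on compact sets, assuming that a $C^2$ Lyapunov function with quadratic bounds exists. For ReLU networks, such results cannot simply be applied reference by reference. Section 4 gives a loop in which every setpoint is locally deadbeat, yet the RoAs shrink to zero as the steady state approaches a kink.

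In this paper, we extend the conditions of Pauli et al. (2021a) to a hierarchy that is necessary and sufficient. To our knowledge, it is the first such test for a continuum of references. The global result, Theorem 7, holds for piecewise affine activations. The local result, Theorem 8, also holds for activations with a bounded Lipschitz derivative. For a finite union of polytopes of exponentially stable setpoints, it certifies every compact part of the true RoA that contains a tube around the steady states. Two steps make this possible. We show by induction on the dimension of the reference set that pointwise convergence is automatically uniform. We then build finitely many cells that resolve the kinks at all scales, by recording the distance of each steady-state neuron input from each kink *relative to the tracking error*.

Several ingredients are known. Piecewise quadratic Lyapunov functions with one inequality per edge of a graph go back to Johansson and Rantzer (1998), Ferrari-Trecate et al. (2002), and Ahmadi et al. (2014). Weighted graphs as abstractions for stability were used by Prabhakar and García Soto (2013). The reduction of a piecewise smooth map to a homogeneous one at a kink, and the persistence of a small attractor under parameter changes, are studied by Simpson (2016, 2019).

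Section 2 introduces the loop, the LMIs, and the cells. Section 3 proves the global and local characterizations and treats the reference governor. Section 4 contains two analytical examples, and Section 5 concludes.

## 2 Setpoint tracking

This section collects the objects needed for the analysis. We write $|\cdot|$ for the maximum norm and its induced matrix norm, $\|\cdot\|$ for the Euclidean norm, $\mathbb B_\delta=\{z:|z|\le\delta\}$, and $t_+=\max\{t,0\}$. Floors act componentwise. Piecewise affine maps are continuous and have finitely many polyhedral pieces.

### 2.1 Problem setting

As in Pauli et al. (2021a), the plant and controller are

$$x_{k+1}=Ax_k+Bu_k,\quad y_k=Cx_k,\quad \xi_{k+1}=\xi_k+r-y_k,\quad u_k=k_\xi\xi_k+\kappa(x_k,r),$$

with $x_k\in\mathbb R^{n_x}$ and $u_k,y_k,\xi_k,r\in\mathbb R^{n_r}$. The NN has $l$ hidden layers:

$$w^0=H_xx+H_rr,\quad v^{i+1}=W^iw^i+b^i,\quad w^{i+1}=\varphi(v^{i+1}),\quad \kappa(x,r)=W^lw^l+b^l.$$

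The inputs and outputs of the $n$ hidden neurons are stacked in $v,w\in\mathbb R^n$. The activation $\varphi$ acts componentwise and is of one of two types.

- **(P)** $\varphi(t)=a+a't+\sum_{\gamma\in\mathcal C}a_\gamma(t-\gamma)_+$ with a finite set $\mathcal C$ of kinks. Examples are ReLU, leaky ReLU, and saturation.
- **(S)** $\varphi$ has a bounded and Lipschitz derivative. Examples are $\tanh$, the sigmoid, and softplus.

We keep the assumption of Pauli et al. (2021a) that $k_\xi$ and $\begin{bmatrix}A-I&B\\ C&0\end{bmatrix}$ are invertible. Each $r$ then has a unique steady state $\tilde x_*(r)$ of $\tilde x=(x,\xi)$, with $Cx_*(r)=r$ and neuron values $v_*(r),w_*(r)$. The map $x_*$ is linear and $\tilde x_*$ is Lipschitz.

Let $d=n_x+n_r$ and $p=d+n$. Put $e=\tilde x-\tilde x_*(r)\in\mathbb R^d$ and $\zeta(e,r)=(e,\,w-w_*(r))\in\mathbb R^p$. Then $e=J\zeta$ and $v-v_*(r)=H_v\zeta$ for constant matrices $J=[I\ \ 0]$ and $H_v$, and

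$$e_{k+1}=F(e_k,r):=G\,\zeta(e_k,r),\qquad G=\begin{bmatrix}A&Bk_\xi&0&BW^l\\ -C&I&0&0\end{bmatrix}.\tag{1}$$

The map $F$ is globally Lipschitz, $F(0,r)=0$, and $|G|\ge1$. Under (P), $F$ is piecewise affine in $(e,r)$. We write $F_r^k$ for the $k$-th iterate of $F(\cdot,r)$.

Fix a rate $\rho\in(0,1]$. A set $\mathcal S$ of pairs $(e,r)$ is *attracted* if $F_r^k(e)\to0$ for each of its pairs, which implies $y_k\to r$. The map $F$ is *$\rho$-stable on $\mathcal S$* if there are $M\ge1$ and $\rho_1\in(0,\rho)$ with

$$|F_r^k(e)|\le M\rho_1^k|e|\qquad\text{for all }(e,r)\in\mathcal S,\ k\ge0.$$

This property is preserved under finite unions. A reference $r$ is *locally $\rho$-stable* if $F$ is $\rho$-stable on $\mathbb B_\delta\times\{r\}$ for some $\delta>0$. Here all constants may depend on $r$. We use the same terms for other parameter-dependent maps.

Local $1$-stability is local exponential stability. Under (P), it is the same as asymptotic stability. Indeed, $F(\cdot,r)$ is positively homogeneous near $0$, so uniform convergence on a small ball yields an iterate that halves the norm near $0$.

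### 2.2 Sector conditions on cells

Let $R$ be a set of references and fix $r_{\rm nom}\in\mathbb R^{n_r}$. A *cover* is a finite family of cells $Z_i\subseteq(\mathbb R^d\setminus\{0\})\times R$ of two kinds.

- An *inner cell* comes with matrices $L_i,U_i$ and a set $S(i)$ of successors. For all $(e,r)\in Z_i$, the componentwise product of $L_i\zeta(e,r)$ and $U_i\zeta(e,r)$ is nonnegative, and either $F(e,r)=0$ or $(F(e,r),r)\in Z_j$ for some $j\in S(i)$.
- An *exit cell* comes with a vector $\chi_i$ such that $|\chi_i^\top(e,r-r_{\rm nom})|>1$ on $Z_i$.

We look for $P_i\succ0$, $Q\succeq0$, and diagonal $\Lambda_{ij}\succeq0$ such that

$$G^\top P_jG-\rho^2J^\top P_iJ+L_i^\top\Lambda_{ij}U_i+U_i^\top\Lambda_{ij}L_i\prec0\qquad(i\text{ inner},\ j\in S(i)),\tag{2a}$$

$$\chi_i\chi_i^\top\preceq\operatorname{diag}(P_i,Q)\qquad(i\text{ exit}).\tag{2b}$$

With $V_i(e,r)=e^\top P_ie+(r-r_{\rm nom})^\top Q(r-r_{\rm nom})$, the *certified set* is

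$$\mathcal E=(\{0\}\times R)\cup\bigcup_i\{(e,r)\in Z_i:V_i(e,r)\le1\}.$$

**Lemma 1.** *If (2) holds, then $\mathcal E$ is positively invariant and $F$ is $\rho$-stable on $\mathcal E$. If there are no exit cells, $F$ is $\rho$-stable on $\bigcup_iZ_i$.*

*Proof.* The finitely many strict inequalities (2a) remain true with some $\rho_1<\rho$ in place of $\rho$. Let $(e,r)\in Z_i$ with $V_i(e,r)\le1$. By (2b), $Z_i$ is an inner cell. If $e^+=F(e,r)\ne0$, choose $j\in S(i)$ with $(e^+,r)\in Z_j$. Evaluating (2a) at $\zeta(e,r)$ gives $e^{+\top}P_je^+\le\rho_1^2e^\top P_ie$, and so $V_j(e^+,r)\le1$. Iteration proves the first claim, since the finitely many $P_i$ are positive definite. The condition $V_i\le1$ was needed only to exclude exit cells, which gives the second claim. ∎

The conditions of Pauli et al. (2021a) are the case of one inner cell and equal $P_i$, with

$$L\zeta=w-w_*-\underline\alpha(v-v_*),\qquad U\zeta=\overline\alpha(v-v_*)-(w-w_*)$$

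for slope bounds $\underline\alpha,\overline\alpha$. Their global theorem has no exit cells. In their local theorems, the inner cell confines $v^1$ to a box, and the exit cells lie beyond its sides. We read their Theorem 3, as its proof requires, with slope bounds valid on the whole box and with the full dependence of $v^1$ on $r$.

### 2.3 Cells of resolution $h$

Let $1/h$ be a positive integer. For $e\ne0$ and $r\in R$, put $s=|e|$. The *label* of $(e,r)$ has three parts.

- **(L1)** The first signed unit vector $\ell$, in a fixed order, with $\ell^\top e=s$, and the vector $\lfloor e/(sh)\rfloor$.
- **(L2)** The integer $\lfloor s/h\rfloor$.
- **(L3)** Under (S), the vector $\lfloor r/h\rfloor$. Under (P), the vector $\lfloor\operatorname{sat}(\theta)/h\rfloor$, where $\operatorname{sat}$ clips each entry to $[-1/h,1/h]$ and
$$\theta_{j,\gamma}=\frac{v_{*,j}(r)-\gamma}{s},\qquad j=1,\dots,n,\ \gamma\in\mathcal C.$$

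The cells $Z_i$ are the nonempty sets of pairs with a common label. We compare pairs in one cell through the rescaled network $\Psi_{s,r}(z)=\zeta(sz,r)/s$.

**Lemma 2.** *There is $c\ge1$, independent of $h$ and $R$, such that every $\Psi_{s,r}$ is $c$-Lipschitz and any two pairs $(e,r),(\bar e,\bar r)$ in one cell satisfy*

$$|\Psi_{|e|,r}(z)-\Psi_{|\bar e|,\bar r}(z)|\le ch\beta^2\qquad\text{if }|z|\le\beta,\ \ 1\le\beta\le1/(ch).\tag{3}$$

*Under (P), this remains true if (L2) is omitted from the label.*

*Proof.* The map $\zeta$ is globally Lipschitz, and rescaling preserves its Lipschitz constant in $e$.

Under (S), $D_e\zeta$ is built from products of bounded Lipschitz matrices, so it is Lipschitz in $(e,r)$. Now (3) follows from (L2), (L3), and $\Psi_{s,r}(z)=\int_0^1D_e\zeta(\tau sz,r)z\,d\tau$.

Under (P), let $t=H_v\Psi_{s,r}(z)$. The entry of $\Psi_{s,r}(z)$ that belongs to neuron $j$ is

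$$a't_j+\sum_{\gamma\in\mathcal C}a_\gamma\big[(t_j+\theta_{j,\gamma})_+-(\theta_{j,\gamma})_+\big].$$

Evaluated layer by layer for arbitrary $\theta$, this formula defines a globally Lipschitz map $\Theta(z,\theta)$ with $\Theta(0,\theta)=0$. Hence $|t|\le c|z|$ for a suitable $c$. The bracket equals $t_j$ if $\theta_{j,\gamma}\ge|t_j|$ and vanishes if $\theta_{j,\gamma}\le-|t_j|$. By induction over the layers, $\Theta(z,\theta)=\Theta(z,\operatorname{sat}\theta)$ whenever $c|z|\le1/h$. Within a cell, $\operatorname{sat}\theta$ varies by at most $h$, which proves (3). ∎

The constant $c$ is obtained by propagating Lipschitz bounds through the layers. From now on, let $h\le1/c$ and

$$\eta=2ch,\qquad\varepsilon=p|G|\eta.$$

Let $\ell_i$ be the signed unit vector of cell $Z_i$, and let $\zeta_i$ be the value of $\zeta(e,r)/|e|$ at one chosen point of $Z_i$. Lemma 2 with $\beta=1$ and (L1) give

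$$\big|\zeta(e,r)-|e|\zeta_i\big|\le\eta|e|\qquad\text{on }Z_i.\tag{4}$$

With the all-ones vector $\mathbf 1$, define

$$L_i=I-(\zeta_i-\eta\mathbf1)\ell_i^\top J,\qquad U_i=(\zeta_i+\eta\mathbf1)\ell_i^\top J-I,$$

and let $j\in S(i)$ if and only if

$$\big|e'-|e|G\zeta_i\big|\le\varepsilon|e|\qquad\text{for some }e,e',r\text{ with }(e,r)\in Z_i,\ (e',r)\in Z_j.\tag{5}$$

By (4), these data meet the requirements on inner cells. We use them in two covers, neither of which has exit cells.

- The *global cover* $\mathcal Z_h$ is defined under (P) for $R=\mathbb R^{n_r}$ by omitting (L2). It has finitely many cells.
- For bounded $R$ and compact $K\subseteq\mathbb R^d\times R$, the *local cover* $\mathcal Z_h(K)$ consists of the cells that meet $K$ and all their iterated successors. We call $h$ *admissible* if $|e|\le1/h$ on all these cells. Their number is then finite.

Fix $\ell$ and, under (P), a piece on which $v_*$ is affine. All label conditions are then linear inequalities in $(e,r)$, after multiplication by $s=\ell^\top e$ where needed. If $R$ and $K$ are finite unions of polyhedra, the covers can therefore be built from linear feasibility problems and one evaluation of $\zeta$ per cell.

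## 3 Stability analysis

We first pass from single references to sets of references, and from trajectories to solutions of (2). The global result, the local result, and the governor follow.

### 3.1 From pointwise to uniform stability

**Lemma 3.** *Let $f(e,q)$ be Lipschitz and $\rho$-stable on $\mathbb B_\delta\times\Omega$ for some $\delta>0$. Then $f$ is $\rho$-stable on every compact attracted subset of $\mathbb R^d\times\Omega$.*

*Proof.* By continuity and compactness, there is $T$ such that every trajectory from the subset enters $\mathbb B_\delta$ within $T$ steps. With a Lipschitz constant $L_f\ge1$, it suffices to replace $M$ by $M(L_f/\rho_1)^T$. ∎

Near a kink, the neighborhood in which a setpoint has linear dynamics becomes arbitrarily small. Compactness of the reference set alone therefore does not supply the hypothesis of Lemma 3. The next lemma does.

**Lemma 4.** *Let $f:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ be piecewise affine. Suppose that $f(0,q)=0$ and that $q$ is locally $\rho$-stable for every $q\in\Omega\subseteq\mathbb R^m$.*

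*(i) If $\Omega$ is a finite union of polytopes, $\delta>0$, and $\mathbb B_\delta\times\Omega$ is attracted, then $f$ is $\rho$-stable on $\mathbb B_\delta\times\Omega$.*

*(ii) If $\Omega$ is a finite union of closed polyhedral cones, $f$ is positively homogeneous in $(e,q)$, and $\mathbb R^d\times\Omega$ is attracted, then $f$ is $\rho$-stable on $\mathbb R^d\times\Omega$.*

*Proof.* We begin with two estimates for a positively homogeneous $f$ for which $q=0$ is locally $\rho$-stable. By homogeneity, there are $\rho_1<\rho$ and $N$ with $|f_0^N(e)|\le\frac12\rho_1^N|e|$ for all $e$. Since $f_q^N(e)$ is Lipschitz in $q$, uniformly in $e$, there is $\alpha>0$ with

$$|f_q^N(e)|\le\rho_1^N|e|\qquad\text{whenever }|e|\ge\alpha|q|.\tag{6}$$

Suppose also that $f(0,q)=0$, and let $L_f\ge1$ be a Lipschitz constant of $f$. By (6), $f_q^N$ maps every ball about $0$ of radius at least $L_f^N\alpha|q|$ into itself. Hence

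$$|f_q^k(e)|\le L_f^{2N}\max\{|e|,\alpha|q|\}\qquad\text{for all }k\ge0.\tag{7}$$

We now prove (i) and (ii) together, for all $f$, by induction on $\dim\Omega$. The induction starts from (i) for the empty set.

*Claim (i) in dimensions below $j$ implies (ii) in dimension $j$.* The set $\Omega_1=\{q\in\Omega:|q|=1\}$ is a finite union of polytopes of dimension less than $j$. By (i), $f$ is $\rho$-stable on $\mathbb B_\alpha\times\Omega_1$. By homogeneity, it is $\rho$-stable on

$$\mathcal S=\{(e,q):q\in\Omega,\ |e|\le\alpha|q|\}.$$

By (6), any trajectory contracts by $\rho_1^N$ every $N$ steps until the first multiple of $N$, if there is one, at which it lies in $\mathcal S$. Between these times it grows by at most $L_f^N$. Afterwards, the bound on $\mathcal S$ applies. None of the constants depends on $(e,q)$, which proves (ii).

*Claim (ii) in dimensions up to $j$ implies (i) in dimension $j$.* Fix $q_0\in\Omega$. There are $\tau\in(0,\delta]$, a positively homogeneous piecewise affine map $\hat f$, and a finite union $\hat\Omega$ of closed polyhedral cones of dimension at most $j$ such that, for $|(e,q)|\le\tau$,

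$$f(e,q_0+q)=\hat f(e,q),\qquad q_0+q\in\Omega\iff q\in\hat\Omega.$$

Thus $\hat f(0,q)=0$ on $\hat\Omega$, and $q=0$ is locally $\rho$-stable for $\hat f$. By (7), there is $\tau'\in(0,\tau]$ such that the trajectories of $\hat f$ starting with $|(e,q)|\le\tau'$ and $q\in\hat\Omega$ stay in $\mathbb B_\tau$. They are therefore trajectories of $f$. So they converge, and each such $q$ is locally $\rho$-stable for $\hat f$.

Homogeneity extends both properties to $\mathbb R^d\times\hat\Omega$, so (ii) applies to $\hat f$. It follows that $f$ is $\rho$-stable on $\mathbb B_{\tau'}\times(\Omega\cap(q_0+\mathbb B_{\tau'}))$. Finitely many of these neighborhoods cover $\Omega$. Hence $f$ is $\rho$-stable on $\mathbb B_{\tau''}\times\Omega$ for some $\tau''>0$, and Lemma 3 gives (i). ∎

### 3.2 From trajectories to LMI solutions

Consider the cells of Section 2.3 and put $g_i=|G\zeta_i|+\varepsilon$. A *path* of length $k$ is a sequence $i_0,\dots,i_k$ with $i_{t+1}\in S(i_t)$. Its *weight* is $g_{i_0}\cdots g_{i_{k-1}}$. Different edges of a path may be realized in (5) by unrelated references. Nevertheless, a short path stays close to a trajectory with one fixed reference.

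**Lemma 5.** *Let $N\ge1$ and $\Gamma\ge1$, and let $F_r^k$ be $\Gamma$-Lipschitz for all $k\le N$ and $r\in R$. Suppose that $\Delta:=32N^2\Gamma^4\varepsilon\le1$. For every path of length $k\le N$ and every $(e,r)\in Z_{i_0}$,*

$$g_{i_0}\cdots g_{i_{k-1}}\le|F_r^k(e)|/|e|+\Delta.\tag{8}$$

*If (L2) is part of the label, then every $(\bar e,\bar r)\in Z_{i_k}$ also satisfies*

$$|\bar e|\le|F_r^k(e)|+\Delta(|e|+1).\tag{9}$$

*Proof.* Put $\beta=2\Gamma$ and $s=|e|$. Then $\Delta=2N^2\beta^4\varepsilon$ and $h\le|G|ch\le\varepsilon/2$, so $\beta\le1/(ch)$. We use induction on $k$, the case $k=0$ being immediate. Let $k\ge1$. By (8), every shorter path has weight at most $\Gamma+1\le\beta$.

For $t<k$, choose $(e_t,r_t)\in Z_{i_t}$ and $(e_t',r_t)\in Z_{i_{t+1}}$ as in (5). Set

$$s_t=|e_t|,\qquad\lambda_t=|e_t'|/s_t,\qquad\sigma_0=1,\qquad\sigma_{t+1}=\lambda_t\sigma_t.$$

By (5), $0<\lambda_t\le g_{i_t}\le\lambda_t+2\varepsilon$. Consequently,

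$$\sigma_t/\sigma_u\le\beta\qquad\text{if }0\le u\le t\le k\text{ and }t-u<k.\tag{10}$$

We first compare the dynamics along the path on a common scale. Define

$$f_{-1}(z)=F(sz,r)/s,\qquad f_t(z)=\sigma_tG\Psi_{s_t,r_t}(z/\sigma_t)\quad(0\le t<k).$$

Since $|e_t'|/\sigma_{t+1}=s_t/\sigma_t$, we also have $f_t(z)=\sigma_{t+1}G\Psi_{|e_t'|,r_t}(z/\sigma_{t+1})$. The pairs $(e'_{u-1},r_{u-1})$ and $(e_u,r_u)$ share a cell, as do $(e,r)$ and $(e_0,r_0)$. So (3) and (10) yield

$$|f_u(z)-f_{u-1}(z)|\le\sigma_u|G|ch\beta^2\le\beta^3\varepsilon/2\qquad\text{for }|z|\le\beta\sigma_u,\ 0\le u<k.\tag{11}$$

For $t<k$, let $z_t=\sigma_te_t/s_t$ and $z_t'=\sigma_te_t'/s_t$, and let $z_k=z'_{k-1}$. Then $|z_t|=\sigma_t$ for all $t\le k$. For $t<k$, we have

$$|f_t(z_t)-f_{-1}(z_t)|\le N\beta^3\varepsilon/2,\qquad|z_t'-f_t(z_t)|\le2\beta\varepsilon,\qquad|z_{t+1}-z_t'|\le\beta h.$$

The first bound is the sum of (11) over $u\le t$, which applies by (10). The second follows from (4) and (5), and the third from (L1). As $\beta\ge2$, they give

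$$|z_{t+1}-f_{-1}(z_t)|\le\tfrac98N\beta^3\varepsilon.$$

Moreover, $|z_0-e/s|\le h$, and the first $N$ iterates of $f_{-1}$ are $\Gamma$-Lipschitz. Summing the propagated errors gives

$$|z_k-F_r^k(e)/s|\le\Gamma\big(h+\tfrac98N^2\beta^3\varepsilon\big)\le\Delta/2.$$

Thus $\sigma_k\le|F_r^k(e)|/s+\Delta/2$. Inequality (8) follows, because

$$g_{i_0}\cdots g_{i_{k-1}}-\sigma_k=\sum_{t<k}\sigma_t(g_{i_t}-\lambda_t)\,g_{i_{t+1}}\cdots g_{i_{k-1}}\le2N\beta^2\varepsilon\le\Delta/2.$$

In particular, $\sigma_k\le\beta$. Finally, put $s_k=|\bar e|$. By (L2), $s_0\le s+h$ and $s_{t+1}\le\lambda_ts_t+h$. Hence

$$s_k\le\sigma_ks+h\sum_{t=0}^k\sigma_k/\sigma_t\le\sigma_ks+(N+1)\beta h\le\sigma_ks+\Delta,$$

which implies (9). ∎

**Lemma 6.** *Consider $\mathcal Z_h$, or $\mathcal Z_h(K)$ for an admissible $h$. Suppose there are $M_2$ and $\rho_2\in(0,\rho)$ such that, for all $k$, every path of length $k$ in this cover has weight at most $M_2\rho_2^k$. Then (2) is feasible.*

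*Proof.* Let $\pi_i$ be the supremum of $\rho_2^{-k}g_{i_0}\cdots g_{i_{k-1}}$ over all paths that start at $i$, including the path of length zero. Then $1\le\pi_i<\infty$, and $g_i\pi_j\le\rho_2\pi_i$ for $j\in S(i)$. First take

$$P_i=\pi_i^2\ell_i\ell_i^\top,\qquad\Lambda_{ij}=\tfrac12\lambda_{ij}I,\qquad\lambda_{ij}=\pi_j^2g_i|G|^2/\varepsilon.$$

For arbitrary $\zeta\in\mathbb R^p$, put $s=\ell_i^\top J\zeta$ and $z=\zeta-s\zeta_i$. Then $L_i\zeta=\eta s\mathbf1+z$ and $U_i\zeta=\eta s\mathbf1-z$. The multiplier terms in (2a) therefore contribute $\lambda_{ij}(p\eta^2s^2-\|z\|^2)$. By the Cauchy–Schwarz inequality,

$$(\ell_j^\top G\zeta)^2\le\big(|G\zeta_i||s|+|G|\|z\|\big)^2\le g_i\big(|G\zeta_i|s^2+|G|^2\|z\|^2/\varepsilon\big).$$

Since $p|G|^2\eta^2\le\varepsilon^2$, the quadratic form in (2a) is at most

$$(\pi_j^2g_i^2-\rho^2\pi_i^2)s^2\le-(\rho^2-\rho_2^2)s^2.$$

After a small increase of $\lambda_{ij}$, it is at most a negative multiple of $s^2+\|z\|^2$, and so it is negative definite in $\zeta$. Adding a small multiple of $I$ to each $P_i$ preserves these finitely many strict inequalities and gives $P_i\succ0$. There are no exit cells, so we may take $Q=0$. ∎

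### 3.3 Global stability

Under (P), let $F^\infty$ be the map (1) of the loop in which the biases $b^i$, the constant $a$, and the kink positions $\gamma$ are set to zero. For ReLU, this is the same network without biases.

**Theorem 7.** *Under (P), the following are equivalent.*

*(a) For both $F$ and $F^\infty$, every $r\in\mathbb R^{n_r}$ is locally $\rho$-stable and every trajectory converges to $0$.*

*(b) $F$ is $\rho$-stable on $\mathbb R^d\times\mathbb R^{n_r}$.*

*(c) The LMIs (2) are feasible on $\mathcal Z_h$ for some $h$.*

*(d) They are feasible on $\mathcal Z_h$ for all sufficiently small $h$.*

*Proof.* Let $f(e,(r,t))$ be the map (1) of the loop in which $b^i$, $a$, and the kink positions are multiplied by $t$. It is piecewise affine and positively homogeneous in $(e,r,t)$. It equals $tF(e/t,r/t)$ for $t>0$ and $F^\infty(e,r)$ for $t=0$.

If (a) holds, Lemma 4(ii) applies with $\Omega=\mathbb R^{n_r}\times[0,\infty)$, and setting $t=1$ gives (b). If (b) holds, its bound is valid for $f$ at every $t>0$ with the same constants. By continuity it is valid at $t=0$, which gives (a).

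Given (b), choose $N$ with $|F_r^N(e)|\le\frac14\rho^N|e|$ everywhere. A constant $\Gamma$ as in Lemma 5 exists because $F$ is Lipschitz. For small $h$ we have $\Delta\le\rho^N/4$. By (8), paths of length $N$ then have weight at most $\rho^N/2$, and shorter paths have weight at most $2\Gamma$. Lemma 6 with $\rho_2=2^{-1/N}\rho$ gives (d). Clearly (d) implies (c), and (c) implies (b) by Lemma 1. ∎

For $\rho=1$, statement (b) is what the global LMI of Pauli et al. (2021a) proves. For ReLU, it thus holds exactly when every setpoint is globally asymptotically stable both with and without the biases. One finite system of LMIs then certifies all references and all initial states.

### 3.4 Local stability for a range of references

The main result replaces the ellipsoid by an arbitrary compact set around the steady states.

**Theorem 8.** *Assume (P) or (S). Let $R$ be a finite union of polytopes, and let $K$ be compact with $\mathbb B_\delta\times R\subseteq K\subseteq\mathbb R^d\times R$ for some $\delta>0$. The following are equivalent.*

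*(a) Every $r\in R$ is locally $\rho$-stable, and $K$ is attracted.*

*(b) $F$ is $\rho$-stable on $K$.*

*(c) On some cover, (2) has a solution with $K\subseteq\mathcal E$.*

*(d) Every sufficiently small $h$ is admissible, and (2) has a solution on $\mathcal Z_h(K)$ with $K\subseteq\mathcal E$.*

*More precisely, suppose that $|F_r^N(e)|\le\frac14\min\{\rho^N|e|,\delta\}$ on $K$. Let $\Gamma$ be as in Lemma 5, and let $D\ge1$ bound $|(e,r)|$ on $K$. Then the conclusion of (d) holds whenever*

$$\frac1h\ \ge\ \frac{256\,p\,|G|\,c\,N^2\,\Gamma^4\,D}{\min\{\rho^N,\delta\}}.\tag{12}$$

*For these $h$, the number of cells is at most*

$$(C_0n)^{\,l n_r+1}\,(C_0/h)^{\,n_x+3n_r+1},\tag{13}$$

*where $C_0$ depends only on the number of kinks of $\varphi$. Under (S), the first factor can be omitted.*

*Proof.* *(a) implies (b).* Under (P), apply Lemma 4(i) and then Lemma 3. Under (S), fix $r\in R$. Differentiating the local bound at $e=0$ shows that $D_eF(0,r)$ has spectral radius below $\rho$. So some induced norm of this matrix is below $\rho$. By continuity of $D_eF$, the maps $F(\cdot,r')$ with $r'$ near $r$ contract a common small ball of that norm at a common rate below $\rho$. A finite covering of $R$ and Lemma 3 give (b).

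*(b) implies (d).* By (b), a suitable $N$ exists. Since $\Delta=64p|G|cN^2\Gamma^4h$, condition (12) says that

$$\Delta\le\min\{\rho^N,\delta\}/(4D).$$

Consider a path of length $N$ from a cell that meets $K$, and apply Lemma 5 to a point of the intersection. By (8), the weight is at most $\rho^N/2$. By (9), the last cell satisfies $|\bar e|\le\delta/4+2D\Delta\le\delta$. This cell lies in $\mathbb B_\delta\times R\subseteq K$, so the argument can be repeated from it.

It follows that every cell of $\mathcal Z_h(K)$ is fewer than $N$ steps from a cell that meets $K$. By (9), its points satisfy $|\bar e|\le\Gamma D+1\le1/h$, so $h$ is admissible. It also follows that a path of length $k$ from a cell meeting $K$ has weight at most $2\Gamma(\rho^N/2)^{\lfloor k/N\rfloor}$. Every other path in the cover becomes such a path after prepending one of finitely many paths of positive weight. Hence Lemma 6 applies with $\rho_2=2^{-1/N}\rho$.

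The cells are bounded. Take $Q=0$ and multiply all $P_i$ and $\Lambda_{ij}$ by a small common factor, so that $V_i\le1$ on $Z_i$. Then $\mathcal E$ contains all cells of the cover, and hence $K$.

*(d) implies (c), and (c) implies (a).* The first implication is trivial. The second follows from Lemma 1 and $\mathbb B_\delta\times R\subseteq K$.

*Number of cells.* Part (L1) takes at most $2d(2/h+1)^{d-1}$ values. Under (S), parts (L2) and (L3) take at most $(2h^{-2}+1)^{n_r+1}$ values, because $s,|r|\le1/h$.

Under (P), we use that $H$ affine functions on $\mathbb R^m$ have at most $(2H+1)^m$ sign patterns. This follows by induction, since a new function adds at most two patterns for each pattern that occurs on its zero hyperplane. Applied to the first $l-1$ layers in turn, it splits $\mathbb R^{n_r}$ into at most $(2n\,\#\mathcal C+1)^{(l-1)n_r}$ pieces on which $v_*$ is affine. On each piece, (L2) and (L3) are determined by the signs of

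$$s-kh\quad\text{and}\quad v_{*,j}(r)-\gamma-khs,\qquad k\in\mathbb Z,\ |k|\le h^{-2}.$$

These are at most $(n\,\#\mathcal C+1)(2h^{-2}+1)$ affine functions of $(r,s)\in\mathbb R^{n_r+1}$. Multiplying the three counts gives (13). ∎

The test does not require knowledge of $N$ or $\Gamma$. For a finite union of polytopes $K$, one halves $h$ until it is admissible and (2) is feasible. This stops if and only if (a) holds. Since $\rho$ is arbitrary, the hierarchy also loses nothing in the decay rate. For fixed dimensions and depth, the size is polynomial in the number of neurons and in the right-hand side of (12). It is exponential in the dimensions, and $\Gamma$ can be exponential in $N$.

**Remark 9.** Let $\mathcal A$ be the true joint RoA, that is, the set of $(e,r)$ such that $r$ is locally exponentially stable and $F_r^k(e)\to0$. Let $R_\circ=\{r:(0,r)\in\operatorname{int}\mathcal A\}$. Every compact $K_0\subseteq\mathcal A$ with references in $R_\circ$ lies in a certified set. To see this, cover these references by a finite union $R$ of boxes with $\mathbb B_\delta\times R\subseteq\mathcal A$, and apply Theorem 8 to $K=K_0\cup(\mathbb B_\delta\times R)$ with $\rho=1$. Under (S), the first step of the proof shows that $R_\circ$ contains every locally exponentially stable reference.

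### 3.5 The union of the RoAs via a reference governor

Pauli et al. (2021a) replace $r$, in both the integrator and the NN, by the nearest reference for which the current state is certified. We add the classical rule that an update must make a minimum amount of progress (cf. Bemporad, 1998; Gilbert and Kolmanovsky, 2002).

Let $\mathcal E$ come from Theorem 8(d). Let $L_*$ be a Lipschitz constant of $\tilde x_*$, put $\omega=\delta/(2L_*)$, and define

$$\mathcal R(\tilde x)=\{\hat r\in R:(\tilde x-\tilde x_*(\hat r),\hat r)\in\overline{\mathcal E}\}.$$

Choose $\hat r_0\in\mathcal R(\tilde x_0)$. For $k\ge1$, let $r'$ minimize $|r-r'|$ over $\mathcal R(\tilde x_k)$, and apply

$$\hat r_k=\begin{cases}r'&\text{if }|r-r'|\le(|r-\hat r_{k-1}|-\omega)_+,\\ \hat r_{k-1}&\text{otherwise.}\end{cases}\tag{14}$$

**Corollary 10.** *Assume (P) or (S). Let $R$ be a convex polytope of locally exponentially stable references, and let $\mathbb B_\delta\times R$ be attracted for some $\delta>0$. Let $X$ be a compact subset of the union of the RoAs of $\tilde x_*(r)$, $r\in R$. Then there are a certified set $\mathcal E$ and an integer $T$ with the following property. For all $\tilde x_0\in X$ and $r\in R$, the governor (14) is feasible at all times, $\hat r_k=r$ for $k\ge T\lceil|r-\hat r_0|/\omega\rceil$, and $y_k\to r$ exponentially.*

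*Proof.* Each RoA is open, so finitely many closed boxes cover $X$, each inside one RoA. Write these boxes in the error coordinates of their references and add $\mathbb B_\delta\times R$. The resulting set $K$ satisfies Theorem 8(a) with $\rho=1$. For the set $\mathcal E$ from (d), $\mathcal R(\tilde x_0)$ is nonempty on $X$.

The closure $\overline{\mathcal E}$ is compact. By continuity, it inherits invariance and the exponential bound from $\mathcal E$. Hence $\hat r_{k-1}\in\mathcal R(\tilde x_k)$ for all $k\ge1$, and there is $T\ge1$ such that holding a reference for $T$ steps reduces the error to at most $\delta/2$. At that time, $\mathcal R(\tilde x_k)$ contains all points of $R$ within distance $\omega$ of the held reference. Since $R$ is convex, (14) accepts an update. Thus every $T$ steps either reduce $|r-\hat r_k|$ by at least $\omega$ or reach $r$, which is then kept. ∎

The same argument applies afresh after each change of a piecewise constant target in $R$.

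## 4 Examples

Both examples use $A=0$ and $B=C=k_\xi=I$, with a ReLU network

$$\kappa(x,r)=-a-\Phi(a,r),\qquad a=x-r,\qquad\Phi(0,r)=0.$$

Then $x_*(r)=\xi_*(r)=r$. In the error coordinates $a$ and $t=\xi-x$, the loop is

$$t_{k+1}=\Phi(a_k,r),\qquad a_{k+1}=t_k-t_{k+1}.\tag{15}$$

**An unbounded gap.** Let all signals be scalar, let $\mu>0$ and $\nu>1$, and take

$$\Phi(a,r)=\mu\,(r-\nu|a-r|)_+.$$

The first hidden layer computes $(\pm a)_+$, $(\pm r)_+$, and $(\pm(a-r))_+$. The second computes $(\pm a)_+$ and $(r-\nu|a-r|)_+$. For each $r$, $\Phi$ vanishes near $a=0$, so every setpoint is locally deadbeat.

If $\mu<1$, then $0\le\Phi(a,r)\le\mu a_+$ gives $0\le t_{k+2}\le\mu t_k$ for $k\ge1$. Thus Theorem 7(b) holds with $\rho=1$, and the hierarchy certifies all states and references.

If $\mu\ge1$ and $r>0$, the intermediate value theorem gives $\bar a\in(0,r]$ with $\Phi(\bar a,r)=\bar a$. Then $t=(\bar a,0,\bar a,0,\dots)$ is a periodic solution with $|e_k|\le r$. No tube over $R=[0,1]$ is attracted, although each reference on its own can be certified.

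The exact threshold is therefore $\mu=1$. Now consider the slope-based conditions. At $(x,r)=(0,0)$, all neuron inputs vanish, so the slope bounds are $[0,1]$ on every neighborhood. A test that uses only these individual bounds must also prove stability of each linear loop with slopes frozen in $[0,1]$. Freezing the slopes that occur at a point with $r(1-1/\nu)<a<r$ replaces $\Phi$ by $\mu\nu a$. The characteristic polynomial of (15) is then $z^2+\mu\nu z-\mu\nu$, which has a root $z\le-1$ if $\mu\ge1/(2\nu)$.

For such $\mu$, the global LMI of Pauli et al. (2021a) is infeasible. So are their local LMIs at $r=0$ or $r_{\rm nom}=0$, for every box, and dynamic multipliers for the individual slope bounds do not help. The hierarchy enlarges the certified range of $\mu$ by a factor of at least $2\nu$, which is arbitrarily large.

**The need for a hierarchy.** Let $\psi(z)$ be the vector $Wz$ clipped componentwise to $[-1,1]$, where $W$ is a rational square matrix. Global asymptotic stability of $z_{k+1}=\psi(z_k)$ is undecidable (Blondel et al., 2001, Theorem 2.1). Korda (2022) transferred this to ReLU loops without integrators. We adapt his observation to the present loop.

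**Proposition 11.** *For ReLU networks with rational data, $\rho=1$, $R=\mathbb B_1$, and $K=\mathbb B_1\times R$, statement (a) of Theorem 8 is undecidable.*

*Proof.* Write $a=(z,\alpha)$ with scalar $\alpha$, and let $z'$ be $z$ clipped to $[-\alpha_+,\alpha_+]$. The map $\Phi(a,r)=(\psi(z'),|\psi(z')|)$ is a ReLU network computable from $W$. For $k\ge1$, (15) gives $t_k=(z_k,|z_k|)$ with

$$|z_{k+2}|\le|W|\,(|z_k|-|z_{k+1}|)_+.$$

If $|z_k|$ decreases strictly for all $k\ge1$, this bound forces $z_k\to0$. Otherwise, let $k\ge1$ be the first index with $|z_k|\le|z_{k+1}|$. From there, the sequence is

$$z_{k+1},\ 0,\ \psi(z_{k+1}),\ 0,\ \psi^2(z_{k+1}),\ \dots$$

The terms up to $z_{k+1}$, and all terms in the first case, are bounded by a constant times $|e_0|$. So global asymptotic stability of $\psi$ implies that of the loop, and hence (a).

Conversely, $a_0=0$ and $t_0=(z,|z|)$ give $|e_0|=|z|$ and reproduce the orbit of $z$ at even times. Since $\psi$ maps into $\mathbb B_1$, statement (a) implies global asymptotic stability of $\psi$. ∎

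Feasibility of a rational LMI is decidable. Hence no single such LMI computed from the data can be exact, and no sufficient resolution $h$ can be computed from the data in advance.

## 5 Conclusion

We turned the sufficient tracking conditions of Pauli et al. (2021a) into a necessary and sufficient LMI hierarchy. For piecewise affine activations, and for activations with a bounded Lipschitz derivative, it certifies every compact attracted set that contains a tube around a finite union of polytopes of exponentially stable setpoints. For piecewise affine activations, it also characterizes uniform global exponential tracking. With a governor and a convex reference set, it reaches any compact subset of the union of the true RoAs.

The uniform cells were chosen for the proof. Their number grows exponentially with the dimension, and we have not tested them numerically. Since Lemma 1 allows arbitrary covers, a natural next step is to start from one cell and refine only where the LMIs fail.
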